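# Optimal Certified Abstaining via Orthogonal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classifiers that may abstain, and whose robustness to Euclidean perturbations is certified by bounding the spectral norm of every layer of a neural network. Anil, Lucas and Grosse left open whether such networks can approximate all 1-Lipschitz functions. We prove that they can: ReLU networks with orthogonal weights and width $d+m+1$ approximate every 1-Lipschitz map from a compact subset of $\mathbb R^d$ to $\mathbb R^m$. The construction is explicit, and it interpolates finite data with polynomially many layers. We then determine all scalar activations for which spectrally constrained networks are universal. ReLU, leaky ReLU and ELU qualify, while tanh and softplus do not. As a consequence, certified networks approach the optimal tradeoff between nominal and adversarial errors, for every distribution and any number of classes, exactly when their activation is universal. We also show that width cannot substitute for depth.

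## I. Introduction

Small perturbations of the input can change the decision of a learned classifier [1], which is a serious obstacle in applications where errors endanger safety. One remedy is to let the classifier abstain when its confidence is low. Al Makdah, Katewa and Pasqualetti [2] measure such a classifier by two errors. The nominal error counts mistakes and abstentions on clean inputs, and the adversarial error counts only mistakes on perturbed inputs. They show that enlarging the abstain region trades one error for the other, and they give necessary conditions for designing the region in one dimension. For high-dimensional data with many classes, they threshold the output of a Lipschitz-constrained model.

A Lipschitz bound is attractive because it certifies, from a single evaluation, that no attack on a given input can succeed. For a neural network, the standard way to obtain the bound is to constrain the spectral norm of each weight matrix [3]–[6]. This constraint is more restrictive than the Lipschitz property itself. For instance, no ReLU network that satisfies it computes the absolute value [7].

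An observed tradeoff could therefore have two sources, the data and the layerwise constraint. We determine when the second source can be eliminated.

**Contributions.** First, we show that orthogonal ReLU networks of width $d+m+1$ approximate all 1-Lipschitz maps, and that orthogonal MaxMin networks of width at most $d+m+2$ do the same (Theorems 3.2 and 3.3). This answers the question of [7], also for vector-valued maps. Second, we give a necessary and sufficient condition on a scalar activation for universality under spectral constraints (Theorem 3.5). Third, we show that the same condition decides whether certified networks match the best tradeoff achievable by any classifier (Theorem 4.1), and we give lower bounds on the depth this requires (Theorem 4.3).

**Related work.** Limitations of ReLU networks under layerwise constraints were identified in [7], [8]. In [7], sorting activations such as MaxMin are proved universal when the hidden layers are constrained in the $\ell_\infty$ operator norm, and the spectral norm is left open. That proof evaluates many copies of the input in parallel, which does not preserve the Euclidean norm. Further obstructions to exact representation, and positive results in one dimension, appear in [9], [10]. Density theorems are known when only the overall Lipschitz constant is constrained [11], and for scalar residual networks whose affine layers need not have spectral norm at most one [12]. We are not aware of an earlier proof of universality under spectral constraints on all layers when $d\ge2$.

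The passage from arbitrary 1-Lipschitz functions to robust classifiers through distance functions is standard [6], [13]. The relation between abstaining and halving the attack radius is due to Tramèr [14].

Our construction draws on three known ideas. The path $(x\cos\phi,\,y\sin\phi)$ from a configuration to its contraction is the leapfrog lemma [15]. The convexity hidden in the graph of a contraction underlies convex-analytic proofs of Kirszbraun's theorem [16], [17]. Turning a vector by many projections through small angles is a classical linear device, used for instance in [18].

**Paper's organization.** Section II defines the errors and the networks. Section III constructs the networks and characterizes the universal activations. Section IV treats the tradeoff and the role of depth. Section V lists open questions.

## II. Problem setup and preliminary notions

An observation $x\in\mathbb R^d$ belongs to one of the classes $\mathcal H_1,\dots,\mathcal H_k$. Class $\mathcal H_i$ has prior $p_i$ and an arbitrary Borel distribution $\mathbf P_i$. A classifier $\mathfrak C$ is given by disjoint Borel regions $\mathcal R_1,\dots,\mathcal R_k$. It outputs $\mathcal H_i$ on $\mathcal R_i$ and abstains elsewhere. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The adversary may replace $x$ by any point of the closed ball $B(x,\varepsilon)$, where $\varepsilon>0$.

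**Definition 1 (Nominal and adversarial errors).**
$$
e_{\rm nom}(\mathfrak C)=\sum_i p_i\,\mathbf P_i[x\notin\mathcal R_i],\qquad
e_{\rm adv}(\mathfrak C)=\sum_i p_i\,\mathbf P_i\Big[B(x,\varepsilon)\cap\bigcup_{j\ne i}\mathcal R_j\neq\emptyset\Big].\qquad\square
$$

These are the errors of [2] for a worst-case adversary. The second event is an analytic set, so it is measurable for the completion of $\mathbf P_i$.

**Definition 2 (Certified network).** Let $\sigma:\mathbb R\to\mathbb R$ be 1-Lipschitz, acting coordinatewise on vectors. A *certified $\sigma$-network* of depth $L\ge0$ is a map
$$
h=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,\qquad A_\ell(z)=W_\ell z+c_\ell,\qquad \|W_\ell\|\le1 .
$$
Its width is the largest size of a hidden layer. The network is *orthogonal* if $W_1,\dots,W_{L-1}$ are square orthogonal matrices, $W_0$ has orthonormal columns, and $W_L$ has orthonormal rows. In a *MaxMin* network, the hidden layers have even size and $\sigma$ is replaced by $(s,t)\mapsto(\max\{s,t\},\min\{s,t\})$ on consecutive pairs of coordinates. $\square$

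Every certified network is 1-Lipschitz. Given scalar certified networks $h_1,\dots,h_k$, let $\mathfrak C_h$ output $\mathcal H_i$ when $i$ is the only index with $h_i(x)>0$, and abstain otherwise. If $h_j(x)\le-\varepsilon$, then no perturbation of $x$ is assigned to $\mathcal H_j$.

**Definition 3 (Certified adversarial error).**
$$
e_{\rm cert}(h)=\sum_i p_i\,\mathbf P_i\Big[\max_{j\ne i}h_j(x)>-\varepsilon\Big].\qquad\square
$$

Thus $e_{\rm adv}(\mathfrak C_h)\le e_{\rm cert}(h)$, and the certified error can be evaluated without searching for attacks.

**Definition 4 (Universal activation).** An activation is *universal* if, for all $d,m$ and every compact $\Omega\subset\mathbb R^d$, each 1-Lipschitz map $\Omega\to\mathbb R^m$ is a uniform limit of certified networks with that activation. $\square$

## III. Design of certified networks

Our building block is the nearest-point projection $\Pi$ onto a half-space $\{z:\langle\nu,z\rangle\ge c\}$, with $|\nu|=1$. Let $U$ be an orthogonal matrix with first row $\nu^{\mathsf T}$, and let $\beta=(-c,M,\dots,M)$. On any given bounded set, for $M$ large enough,
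$$
\Pi(z)=U^{\mathsf T}\big(\mathrm{ReLU}(Uz+\beta)-\beta\big).\tag{1}
$$
Hence a composition of $L$ half-space projections in $\mathbb R^D$ agrees, on any given bounded set, with an orthogonal ReLU network of width $D$ and depth $L$. The next lemma says when such projections can move each point of a configuration to its own target.

**Lemma 3.1 (Moving points by half-space projections).** Let $N\ge2$, and let $Q_1,\dots,Q_N,P_1,\dots,P_N\in\mathbb R^D$ satisfy
$$
\langle P_i-Q_i,\;P_j-P_i\rangle\ge g>0\qquad\text{for all } i\ne j .
$$
Let $V=\max_i|P_i-Q_i|$. Then a composition of $N\lceil V^2/g\rceil$ half-space projections maps $Q_i$ to $P_i$ for every $i$.

*Proof.* Put $t_i=|P_i-Q_i|>0$ and $\nu_i=(P_i-Q_i)/t_i$, so that $\langle\nu_i,P_j-P_i\rangle\ge g/V$ for $j\ne i$. For $t\ge0$ define
$$
z_i(t)=P_i-\min\{t,t_i\}\,\nu_i,\qquad H_i(t)=\{z:\langle\nu_i,z-P_i\rangle\ge-t\}.
$$
Then $z_i(V)=Q_i$ and $z_i(0)=P_i$.

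Let $0\le t'\le t\le t'+g/V$. The projection onto $H_i(t')$ maps $z_i(t)$ to $z_i(t')$. It fixes $z_j(s)$ for all $j\ne i$ and $s\le t$, because
$$
\langle\nu_i,z_j(s)-P_i\rangle\ge g/V-t\ge-t' .
$$
Projecting onto $H_1(t'),\dots,H_N(t')$ in turn therefore moves every $z_i(t)$ to $z_i(t')$. After $\lceil V^2/g\rceil$ such rounds, $t$ has decreased from $V$ to $0$. ∎

**Theorem 3.2 (Interpolation by orthogonal ReLU networks).** Let $N\ge2$ and $0<\eta<1$. Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct, and let $y_1,\dots,y_N\in\mathbb R^m$ satisfy
$$
|y_i-y_j|\le(1-\eta)|x_i-x_j|\qquad\text{for all } i,j .
$$
Let $\kappa$ be the ratio of the largest to the smallest distance between the points $x_i$. Then there is an orthogonal ReLU network $h$ of width $d+m+1$ and depth at most $234\,N\kappa^2/\eta^3$ such that $h(x_i)=y_i$ for all $i$.

*Proof.* We construct a composition of half-space projections in $\mathbb R^d\times\mathbb R^m\times\mathbb R$ that maps each $(x_i,0,0)$ to a point whose middle block is $y_i$. By (1), this suffices. Translations of the data are absorbed by the first and last biases, and conjugating a half-space projection by a dilation gives another one. We may therefore assume that $x_1=0$, $y_1=0$, and $1/\kappa\le|x_i-x_j|\le1$ for $i\ne j$.

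*Step 1: rescaling the targets.* Let $K=\lceil3/\eta\rceil\ge4$ and $\theta=\pi/(2K)$. Then
$$
\cos^K\theta\ge1-\frac{\pi^2}{8K}\ge1-\frac\eta2 .
$$
The vectors $v_i=y_i/\cos^K\theta$ satisfy $|v_i-v_j|\le(1-\eta/2)|x_i-x_j|$, and so
$$
|x_i-x_j|^2-|v_i-v_j|^2\ge\tfrac34\,\eta\,|x_i-x_j|^2.\tag{2}
$$
Put $q_i=|x_i|^2-|v_i|^2$. Since $|v_i|\le|x_i|\le1$, we have
$$
0\le q_i\le1,\qquad |q_i-q_j|\le4|x_i-x_j|.\tag{3}
$$

*Step 2: the intermediate configurations.* Let
$$
(a_\ell,b_\ell)=\cos^\ell\theta\;(\cos\ell\theta,\ \sin\ell\theta).
$$
Configuration $\ell$ consists of the points $(a_\ell x_i,\,b_\ell v_i,\,0)$. Configuration $0$ is the input. Configuration $K-1$ has middle blocks $y_i$, because $b_{K-1}=\cos^K\theta$.

Fix $1\le\ell\le K-1$, and put $s=\cos^{\ell-1}\theta\,\sin\theta$. The angle addition formulas give
$$
(a_\ell-a_{\ell-1},\ b_\ell-b_{\ell-1})=s\,(-\sin\ell\theta,\ \cos\ell\theta).
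$$
Consequently,
$$
\alpha:=(a_{\ell-1}-a_\ell)\,a_\ell=(b_\ell-b_{\ell-1})\,b_\ell=s\,\cos^\ell\theta\,\sin\ell\theta\,\cos\ell\theta .\tag{4}
$$
Since $\sin\ell\theta\cos\ell\theta\ge\sin\theta\cos\theta$, we have $\alpha\ge s^2\cos^2\theta\ge s^2/2$.

*Step 3: passing from configuration $\ell-1$ to configuration $\ell$.* Define
$$
Q_i=(a_{\ell-1}x_i,\ b_{\ell-1}v_i,\ 0),\qquad P_i=(a_\ell x_i,\ b_\ell v_i,\ w_i),\qquad w_i=\sqrt{\alpha\,(16/\eta+q_i)} .
$$
By (4),
$$
\langle P_i-Q_i,P_j-P_i\rangle=-\alpha\langle x_i,x_j-x_i\rangle+\alpha\langle v_i,v_j-v_i\rangle+w_i(w_j-w_i).
$$
Apply the identity $2\langle u,u'-u\rangle=|u'|^2-|u|^2-|u'-u|^2$ to each term. The differences of squared norms cancel, because $w_i^2-\alpha q_i$ does not depend on $i$. This leaves
$$
2\langle P_i-Q_i,P_j-P_i\rangle=\alpha\big(|x_i-x_j|^2-|v_i-v_j|^2\big)-(w_i-w_j)^2.\tag{5}
$$
By (3),
$$
|w_i-w_j|=\frac{\alpha\,|q_i-q_j|}{w_i+w_j}\le\tfrac12\sqrt{\alpha\eta}\;|x_i-x_j| .
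$$
Together with (2) and (5), this shows that Lemma 3.1 applies with $g=\alpha\eta/(4\kappa^2)$. Moreover,
$$
V^2\le s^2+\alpha(16/\eta+1)\le19\,\alpha/\eta .
$$
Thus $N\lceil76\kappa^2/\eta^2\rceil$ projections suffice to take every $Q_i$ to $P_i$. One further projection, onto the half-space where the last coordinate is nonpositive, produces configuration $\ell$.

Each of the $K-1\le3/\eta$ stages uses at most $78N\kappa^2/\eta^2$ projections, which gives the stated depth. ∎

**Remark 1 (Lipschitz-constrained training).** For a convex loss, minimizing the training loss over the values $y_i$, subject to $|y_i-y_j|\le(1-\eta)|x_i-x_j|$, is a convex program. Up to scaling and constraints on the output range, it is the training problem used in [2]. Theorem 3.2 converts any solution into a certified network with the same training loss. Each layer is specified by one explicit half-space, so for fixed $\eta$ and $\kappa$ the network is described by $O(N(d+m))$ numbers. $\square$

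**Theorem 3.3 (Universality with bounded width).** Let $\Omega\subset\mathbb R^d$ be compact, and let $f:\Omega\to\mathbb R^m$ be 1-Lipschitz. Then $f$ is a uniform limit of

1. orthogonal ReLU networks of width $d+m+1$, and of
2. orthogonal MaxMin networks of width at most $d+m+2$.

*Proof.* We may assume that $\Omega$ has at least two points. Take a finite $\delta$-net $x_1,\dots,x_N$ of $\Omega$ with $N\ge2$, and apply Theorem 3.2 to $y_i=(1-\eta)f(x_i)$. Both $h$ and $f$ are 1-Lipschitz, so $|h-f|\le2\delta+\eta\max_\Omega|f|$ on $\Omega$. Letting $\delta,\eta\to0$ proves the first claim.

For the second claim, add an unused coordinate if $d+m+1$ is odd. After a rotation of each pair of coordinates by $\pi/4$, MaxMin becomes $(s,t)\mapsto(s,|t|)$. As in (1), large biases deactivate all but one of the absolute values on a bounded set. One orthogonal MaxMin layer can thus apply a fold $u\mapsto|u+c|-c$ along any one direction, while fixing the orthogonal directions.

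Apply these folds with $c=M/2,M/4,\dots,M/2^J$, in this order. Their composition fixes $[0,\infty)$ and maps $[-M,0]$ into $[-M/2^J,0]$. Hence every half-space projection is approximated on bounded sets. All maps involved are 1-Lipschitz, so the errors of finitely many such replacements at most add up. ∎

For scalar outputs, the ReLU width $d+2$ exceeds by one the minimum width of universal ReLU networks with unconstrained weights [19].

**Example 1 (The absolute value).** Embed $t\in\mathbb R$ as $(t,0)$, and let $\theta=\pi/L$ with $L\ge3$. For $j=1,\dots,L$, project onto $\{z:z_1\sin j\theta+z_2\cos j\theta\ge0\}$. The positive half-axis never moves. At each step, the image of the negative half-axis turns by $\theta$ and shrinks by the factor $\cos\theta$. The first coordinate of the result is
$$
\max\{t,0\}+\cos^L(\pi/L)\,\max\{-t,0\},
$$
which is within $\pi^2/(2L)$ of $|t|$ on $[-1,1]$. The obstruction in [7] therefore concerns exact representation only. $\square$

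We next consider a general 1-Lipschitz activation $\sigma$. The functions $t+\sigma(t)$ and $t-\sigma(t)$ are nondecreasing. Let $\mu_+(I)$ and $\mu_-(I)$ denote their increments over an interval $I$, so that $\mu_\pm$ are the measures with densities $1\pm\sigma'$.

**Definition 5 (Doubling activation).** The activation $\sigma$ is *doubling* if there is a constant $C$ such that
$$
\mu_+(I)\le C\mu_+(J)\quad\text{and}\quad\mu_-(I)\le C\mu_-(J)
$$
for all adjacent intervals $I,J$ of equal length at most $1$. $\square$

This is a local form of the quasisymmetry condition of Beurling and Ahlfors [20]. Below, $5J$ denotes the interval with the same center as $J$ and five times its length.

**Lemma 3.4 (Comparing nearby intervals).** Let $\mu$ be $\mu_+$ or $\mu_-$, and let $\delta,M,s_0>0$. Suppose that $\mu(I)\le M\mu(J)$ for all adjacent intervals with $|J|\le s_0$ and $|I|=\delta|J|$. Then for every $R$ there is $C_R$ such that $\mu(5J)\le C_R\,\mu(J)$ whenever $|J|\le R$.

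*Proof.* Let $s=\min\{|J|,s_0\}$. Extending any interval that contains $J$ by $\delta s$ at both ends multiplies its measure by at most $1+2M$. Starting from $J$, at most $\lceil2\max\{1,R/s_0\}/\delta\rceil$ extensions cover $5J$. ∎

**Theorem 3.5 (Characterizing the universal activations).** For a 1-Lipschitz function $\sigma:\mathbb R\to\mathbb R$, the following are equivalent:

1. $\sigma$ is universal;
2. $|t|$ is a uniform limit on $[-1,1]$ of certified $\sigma$-networks;
3. $\sigma$ is not doubling.

*Proof.* Statement 1 contains statement 2.

*2 implies 3.* Suppose that $\sigma$ is doubling. For a 1-Lipschitz map $F$, define
$$
\Delta_F(u,v)=|u-v|^2-|F(u)-F(v)|^2\ge0 .
$$
We claim that for every $R$ there is $C$, depending only on $\sigma$ and $R$, such that every certified $\sigma$-network satisfies
$$
\Delta_h(u,v)\le C\big(\Delta_h(u,w)+\Delta_h(w,v)\big)\quad\text{whenever }\operatorname{diam}\{u,v,w\}\le R.\tag{6}
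$$

We have $\Delta_{G\circ F}(u,v)=\Delta_F(u,v)+\Delta_G(F(u),F(v))$, and no layer increases diameters. It therefore suffices to prove (6) for single layers, with a common constant. For an affine layer, $\Delta$ is a positive semidefinite quadratic form in $u-v$, so $C=2$ works.

For an activation layer, $\Delta$ is a sum over coordinates. For real $u\ne v$, we have $\Delta_\sigma(u,v)=\mu_+(I)\mu_-(I)$, where $I$ is the interval between $u$ and $v$. One of the two intervals joining $w$ to $u$ or to $v$ has length at least $|I|/2$. Call it $J$. Then $I\subset5J$, and Lemma 3.4 gives
$$
\mu_+(I)\mu_-(I)\le C_R^2\,\mu_+(J)\mu_-(J).
$$
This proves (6).

Inequality (6) is preserved under limits. For the absolute value at $(u,v,w)=(-1,1,0)$, its left side is $4$ and its right side is $0$. Hence statement 2 fails.

*3 implies 1.* Let $\mathcal N$ be the class of locally uniform limits of certified $\sigma$-networks, with arbitrary input and output dimensions. It contains the affine 1-Lipschitz maps, and it is closed under composition and locally uniform limits.

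We first show that $\mathcal N$ is closed under direct sums $(u,v)\mapsto(F(u),G(v))$. The Lipschitz constant of $\sigma$ equals $1$, since otherwise both densities $1\pm\sigma'$ would be bounded above and away from zero, and $\sigma$ would be doubling. So there are points $t_0$ of differentiability with $|\sigma'(t_0)|$ arbitrarily close to $1$. The maps
$$
u\mapsto\frac{\pm1}{\sqrt n}\sum_{j=1}^n\Big(\sigma\big(t_0+u/\sqrt n\big)-\sigma(t_0)\Big)
$$
are certified networks of depth one. With the appropriate sign, they converge locally uniformly to $|\sigma'(t_0)|\,u$. Hence the identity is a limit of networks of depth one, and any network is a limit of networks of any prescribed greater depth. Two networks of equal depth can be run in parallel with block diagonal weights, which proves closure under direct sums.

By Theorem 3.3, it remains to show that $\mathrm{ReLU}\in\mathcal N$. Replacing $\sigma$ by $-\sigma$ does not change $\mathcal N$, so we may assume that $\mu_-$ fails the condition of Definition 5. Fix $0<\delta<1$. By Lemma 3.4, there are adjacent intervals with
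$$
|J|\le\tfrac12,\qquad|I|=\delta|J|,\qquad\mu_-(I)>\tfrac2\delta\,\mu_-(J).
$$
Let $t$ be their common endpoint, and let $t+s$ be the other endpoint of $J$. Define
$$
T(u)=(1-s^2)\,u+s\big(\sigma(t+su)-\sigma(t)\big).
$$
To compute $T$, map $u$ to $(\sqrt{1-s^2}\,u,\ t+su)$, apply $\sigma$ to the second coordinate, take the inner product with the unit vector $(\sqrt{1-s^2},s)$, and subtract a constant. Thus $T\in\mathcal N$.

The function $\varphi(u)=u-T(u)$ is nondecreasing, vanishes at $0$, and has Lipschitz constant at most $2s^2\le1/2$. So $T$ moves each point toward $0$ without crossing it. Furthermore,
$$
a:=-\varphi(-\delta)=|s|\,\mu_-(I)\in(0,1),\qquad\varphi(1)=|s|\,\mu_-(J)<\delta a/2 .
$$
Let $F$ be the $\lceil1/a\rceil$-fold iterate of $T$. It moves each point of $[0,1]$ by at most $(2/a)\varphi(1)<\delta$. A point of $[-1,-\delta]$ advances by at least $a$ in each iteration until it enters $[-\delta,0]$, where it stays. Therefore $|F-\mathrm{ReLU}|\le\delta$ on $[-1,1]$.

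Finally, running $n$ copies of $F$ in parallel shows that $u\mapsto\sqrt n\,F(u/\sqrt n)$ belongs to $\mathcal N$. This map is within $\delta\sqrt n$ of ReLU on $[-\sqrt n,\sqrt n]$. Letting $\delta\to0$ and then $n\to\infty$ gives $\mathrm{ReLU}\in\mathcal N$. ∎

**Example 2 (Common activations).** Suppose that $\sigma$ is not affine and has slope $1$, or slope $-1$, on some interval. Then one of $\mu_\pm$ vanishes on that interval without vanishing identically, so $\sigma$ is not doubling. Hence ReLU, leaky ReLU, ELU, hard tanh and the absolute value are universal.

Suppose instead that $\sigma$ is real analytic and $\limsup_{|t|\to\infty}|\sigma'(t)|<1$. Each density $1\pm\sigma'$ then has finitely many zeros, is comparable to a power of $|t-t_0|$ near each zero $t_0$, and is bounded away from zero elsewhere. Such a $\sigma$ is doubling. This covers tanh, and also GELU and SiLU divided by their Lipschitz constants. Softplus is doubling because the logarithms of its two densities are Lipschitz. None of these activations is universal, whereas without weight constraints every continuous nonpolynomial activation gives dense networks [21]. $\square$

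## IV. Tradeoff between nominal and certified adversarial errors

We now compare certified networks with arbitrary classifiers, whose decision boundaries and abstain regions may be chosen jointly and without restriction.

**Theorem 4.1 (Certified networks and the optimal tradeoff).** Let $\varepsilon>0$.

1. Suppose that the activation is MaxMin or is not doubling. For every classification problem, every classifier $\mathfrak C$, and every $\delta>0$, there are certified networks $h_1,\dots,h_k$ with
$$
e_{\rm nom}(\mathfrak C_h)\le e_{\rm nom}(\mathfrak C)+\delta,\qquad e_{\rm cert}(h)\le e_{\rm adv}(\mathfrak C)+\delta .
$$
For ReLU, they can be taken orthogonal and of width $d+2$.
2. Suppose that the activation is doubling. There is a binary problem on $\mathbb R$ for which some classifier has $e_{\rm nom}=e_{\rm adv}=0$, while all certified networks, of any size, have $e_{\rm nom}(\mathfrak C_h)+e_{\rm cert}(h)\ge1/3$.

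*Proof.* For the first claim, choose compact sets $K_i\subset\mathcal R_i$ with $\mathbf P_i[\mathcal R_i\setminus K_i]\le\delta$. Let $\mathbf P=\sum_ip_i\mathbf P_i$, and let $\Omega$ be a closed ball that contains all $K_i$ and has $\mathbf P[\Omega]\ge1-\delta/2$. Choose $0<\tau<1/2$ so small that the sets $K_i$ are more than $2\tau$ apart, and that the set
$$
E=\{x:\ \varepsilon<\operatorname{dist}(x,K_j)<\varepsilon+2\tau\ \text{ for some } j\}
$$
has $\mathbf P[E]\le\delta/2$. Distances to the empty set are taken to be infinite.

The functions $f_j(x)=\tau-\min\{\operatorname{dist}(x,K_j),\,\varepsilon+1\}$ are 1-Lipschitz. By Theorems 3.3 and 3.5, there are certified networks with $|h_j-f_j|<\tau$ on $\Omega$. On $K_i$ we have $h_i>0$ and $h_j<0$ for $j\ne i$, which gives the bound on the nominal error.

Now let $x\in\Omega\setminus E$, and suppose that $B(x,\varepsilon)$ misses $\mathcal R_j$. By compactness, $\operatorname{dist}(x,K_j)>\varepsilon$. Since $x\notin E$, this distance is at least $\varepsilon+2\tau$, and so $h_j(x)<-\varepsilon$. This gives the bound on the certified error.

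For the second claim, let $\varepsilon<r\le2\varepsilon$. Give probability $1/3$ to each of the points $0$, $r$ and $-r$, with $0$ in class $\mathcal H_1$ and $\pm r$ in class $\mathcal H_2$. The regions $\mathcal R_1=\{0\}$ and $\mathcal R_2=\{-r,r\}$ have zero errors.

If certified networks have $e_{\rm nom}+e_{\rm cert}<1/3$, then both errors vanish. Hence $h_1(0)>0$ and $h_1(\pm r)\le-\varepsilon$, so both differences $h_1(0)-h_1(\pm r)$ lie in $(\varepsilon,r]$. Inequality (6), with $R=4\varepsilon$ and $(u,v,w)=(-r,r,0)$, gives
$$
4r^2-(r-\varepsilon)^2\le2C\,(r^2-\varepsilon^2).
$$
Since $C$ depends only on $\sigma$ and $\varepsilon$, this is false for $r$ close enough to $\varepsilon$. ∎

A common design uses one network $h:\mathbb R^d\to\mathbb R^k$ and thresholds its confidence. For an observation from $\mathcal H_i$, define the margin $\gamma_h=h_i(x)-\max_{j\ne i}h_j(x)$. An attack changes each difference $h_i-h_j$ by at most $\sqrt2\,\varepsilon$. If the classifier abstains unless its top score leads by more than $\varepsilon/\sqrt2$, then $\gamma_h>\varepsilon/\sqrt2$ rules out both errors of Definition 1. If it always outputs the top class, then $\gamma_h>\sqrt2\,\varepsilon$ does so.

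Let $e_{\rm rob}(\mathfrak C)$ be the probability that at least one of the two errors occurs. The vector-valued form of our results shows that both margin certificates are asymptotically optimal for this error.

**Corollary 4.2 (A single network with a confidence threshold).** Let the activation be universal. For every classifier $\mathfrak C$ and every $\delta>0$, there is a certified network $h:\mathbb R^d\to\mathbb R^k$ with
$$
\Pr\big[\gamma_h\le\varepsilon/\sqrt2\big]\le e_{\rm rob}(\mathfrak C)+\delta .
$$
If $\mathfrak C$ never abstains, the same holds with $\sqrt2\,\varepsilon$ in place of $\varepsilon/\sqrt2$.

*Proof.* Let $S_i$ be the set of $x\in\mathcal R_i$ for which $B(x,\varepsilon)$ meets no other $\mathcal R_j$. Then $e_{\rm rob}(\mathfrak C)=1-\sum_ip_i\mathbf P_i[S_i]$. Choose compact sets $K_i\subset S_i$ with $\mathbf P_i[S_i\setminus K_i]\le\delta$. Their pairwise distances are at least some $r>\varepsilon$.

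If $\mathfrak C$ never abstains, we can take $r>2\varepsilon$. Otherwise, the midpoint of two points from different sets $K_i$ would have to receive both of their labels.

Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^k$. The map equal to $r\,\mathbf e_i/\sqrt2$ on $K_i$ is 1-Lipschitz on $\bigcup_iK_i$, and it has margin $r/\sqrt2$ for class $\mathcal H_i$ on $K_i$. Any sufficiently close certified approximation has the required property. ∎

The width in Theorem 3.3 is fixed while the depth grows. To see that the depth must grow, assign the points $x_i=i/n$, for $i=0,\dots,n$, alternately to two classes. Both errors can be made zero for every $\varepsilon<1/n$. If certified networks achieve zero nominal and certified errors at radius $\varepsilon=\rho/n$, then one of them satisfies
$$
(-1)^i\big(h(x_i)-h(x_{i-1})\big)\ge\rho/n,\qquad i=1,\dots,n.\tag{7}
$$
Thus $\rho$ is the fraction of the optimal radius that is certified.

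**Theorem 4.3 (Width cannot replace depth).** Let $n\ge2$ and $\rho>0$. Let $h:\mathbb R\to\mathbb R$ be a certified network of depth $L$ and arbitrary width that satisfies (7).

1. If the activation is scalar and nondecreasing, then $\rho\le\exp\big(-\pi^2/(16L+8)\big)$.
2. If the activation is ReLU or MaxMin, then $\rho\le2\,C_0^L\,n^{-1/4}$ for an absolute constant $C_0$.

*Proof.* For the first claim, follow the points $x_0,x_1,x_2$ through the network. Let $u$ and $v$ be the vectors from the image of $x_1$ to the images of $x_0$ and $x_2$. At the input, they have length $1/n$ and form the angle $\pi$. At the output, they have length at least $\rho/n$ and form the angle $0$. In particular, they never vanish.

An activation layer replaces $u$ by a vector $u'$ with $\langle u,u'\rangle\ge|u'|^2$, because the difference quotients of $\sigma$ lie in $[0,1]$. A weight matrix $W$ has the same effect on lengths and angles as $(W^{\mathsf T}W)^{1/2}$, which satisfies the same inequality. In either case, if $u$ turns through the angle $\phi$, then $\phi<\pi/2$ and
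$$
|u'|\le|u|\cos\phi\le|u|\,e^{-\phi^2/2}.
$$
The same holds for $v$. Over the $2L+1$ steps, the $4L+2$ turning angles of the two vectors sum to at least $\pi$. Their squares therefore sum to at least $\pi^2/(4L+2)$, and $\rho^2\le\exp(-\pi^2/(8L+4))$.

For the second claim we use a theorem of Bourdaud and Meyer [22]: for $0<s<3/2$, there is $C_s$ such that $\big\||g|\big\|_{H^s(\mathbb R)}\le C_s\|g\|_{H^s(\mathbb R)}$ for all real $g\in H^s(\mathbb R)$. By Sobolev extension, the same holds on $(0,1)$. For a continuous piecewise linear vector-valued $g$ on $[0,1]$, put
$$
S(g)^2=\int_0^1|g'(t)|^2\,dt+\int_0^1\!\!\int_0^1\frac{|g'(t)-g'(t')|^2}{|t-t'|^{3/2}}\,dt\,dt' .
$$
This quantity is additive over coordinates, and it does not increase under affine 1-Lipschitz maps.

For scalar $g$, we have $S(|g|)\le C_0S(g)$ with an absolute constant $C_0\ge1$. If $g$ has no zero, this is immediate. Otherwise $\|g\|_{L^2}\le\|g'\|_{L^2}$, so $S(g)$ is equivalent to the $H^{5/4}(0,1)$ norm of $g$, and the cited theorem applies.

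Now $\mathrm{ReLU}(t)=(t+|t|)/2$, and MaxMin is $(s,t)\mapsto(s,|t|)$ up to orthogonal maps. Each activation layer thus multiplies $S$ by at most $C_0$, and $S(h)\le C_0^L$.

By (7), the means of $h'$ over two consecutive grid intervals differ by at least $2\rho$. Jensen's inequality on the $n-1$ products of consecutive intervals gives
$$
S(h)^2\ge(n-1)\cdot\frac{4\rho^2}{n^2}\cdot\Big(\frac n2\Big)^{3/2}\ge\rho^2\sqrt{n/2}.
$$
Comparing the two bounds completes the proof. ∎

**Remark 2 (Sharpness of the depth bounds).** For $n=2$, the first bound and Example 1 show that the best ReLU network of depth $L$ loses a fraction $\Theta(1/L)$ of the optimal radius. A single MaxMin layer loses nothing on this problem, which is consistent with the practical advantage reported in [7]. For $n=2^J$, the usual sawtooth construction by $J$ successive folds [23] gives $\rho=1$. The order $\log n$ of the depth required by the second bound is therefore exact for MaxMin. $\square$

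## V. Conclusion and future work

Constraining the spectral norm of every layer excludes no 1-Lipschitz map from approximation, provided that the activation is not doubling. For ReLU and MaxMin, orthogonal weights and a fixed width suffice. With such activations, every tradeoff between nominal and adversarial errors that some classifier achieves is approached by networks that certify their own robustness. With a doubling activation, a gap remains on some problems at every network size.

Our results concern explicit constructions, and they do not show that gradient-based training finds these networks. The optimal dependence of the ReLU depth on $\eta$ in Theorem 3.2 lies between $\eta^{-1}$ and $\eta^{-3}$, and remains to be determined. It would also be useful to find the minimum universal width, and to treat $\ell_p$ operator norms for other finite $p$.
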